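# Line Flows in Saddle Point Economic Dispatch: Convergence via Higher Harmonics, and How Slow It Can Be

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed dispatch algorithm of Bai, Ye, Sun and Hu enforces line limits by multiplicative multiplier updates, and its generations are known to converge. This paper asks whether its line flows do. The cost does not depend on them, and the linearized dynamics can have undamped loop flows. It is proved that the whole state nonetheless converges to an optimum, for every feasible problem, all positive gains, and all initial states with positive inequality multipliers. The reason is that a congested line behaves as a Toda oscillator, whose harmonics are positive and cannot all cancel in the power balance. At a strictly complementary limit, the rate is bounded through a cut parameter $k$ of the congested lines with equal natural frequencies. Convergence is exponential if $k=1$. If $k\ge2$ and distinct frequencies have no low-order resonance, the error is $O(t^{-1/(2k-2)})$. For every $k\ge 2$, this order is attained on some network.**

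***Index Terms*—Economic dispatch, line flow constraints, saddle point dynamics, Toda oscillator, convergence rate.**

## I. Introduction

Saddle point dynamics let a power network be dispatched by local communication. In [1], line limits are handled by augmenting the balance equations and giving each limit a smooth multiplicative update of the Dürr–Ebenbauer type [2]. The conclusion in [1] is that the generations converge. It leaves open whether the line flows settle, and whether they end up within their limits.

The difficulty is that the cost is not strictly convex in the flows. In [3], projected primal-dual dynamics are shown to converge under strict convexity. In [4], their limiting motions without it are shown to solve linear equations, and these motions can oscillate forever. The usual remedies alter the algorithm, by augmenting the inequality constraints [5], by proximal regularization [6], or by adding states [7]. None of them is present in [1], where the augmentation is blind to loop flows. Indeed, the projected version of that algorithm oscillates forever on a congested double circuit.

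This paper shows that the multiplicative version needs no remedy. Its nonlinearity generates higher harmonics of each loop flow, and these are damped. Three results follow.

1. The line flows always converge. This is a case of a criterion for convex quadratic programs with bounds, which is also necessary for convergence with all gains when a strictly complementary solution exists.
2. At a strictly complementary limit, the error obeys a power law. Under a nonresonance condition, an explicit exponent is obtained from the directed cuts of the congested lines.
3. This exponent is optimal for every value of the cut parameter.

Damping through harmonics is known for nonlinear waves [8], and energy decay in oscillator chains with a single damper is studied in [9]. The Lyapunov function below comes from [1], [2], and the slow trajectories are modeled on the splay states of oscillator arrays [10]. To the author's knowledge, the convergence criterion and the rates are new.

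Section II collects three lemmas and Section III describes the algorithm. Section IV states the results, Section V applies them, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

The $i$th unit vector is $e_i$, and $\mathrm i=\sqrt{-1}$. The positive constants $c,C$ may change from line to line. A smooth function is *flat* at a point if its Taylor series there is zero.

The Toda oscillator is
$$\ddot q=1-e^{q}.\tag{1}$$
Every solution is periodic and is a time shift of some $q_\rho$, $\rho\ge0$, where $q_\rho(0)=\rho$ and $\dot q_\rho(0)=0$. Since $q_\rho$ is even,
$$q_\rho(t)=\sum_{p\in\mathbb Z}\hat q_p(\rho)e^{\mathrm ip\Omega(\rho)t},\qquad \hat q_{-p}=\hat q_p\in\mathbb R,$$
where $\Omega(\rho)$ is the angular frequency and $\Omega(0)=1$.

**Lemma 1.** *For all $\rho>0$ and $p\ge1$, $\hat q_p(\rho)>0$. As $\rho\to0$, $\Omega=1+O(\rho)$, $\hat q_p\le(C\rho)^p$, and $\hat q_p=(\gamma_p+O(\rho))\rho^p$ with constants $\gamma_p>0$.*

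*Proof.* Given in Appendix A. □

**Lemma 2.** *Given finitely many $\omega_j>0$, there is an integer $N$ with the following property. For any phases $\varphi_j$ and any index $j_0$, there is a positive integer multiple $\nu$ of $\omega_{j_0}$ such that, whenever $p=\nu/\omega_j$ is an integer, $p\le N$ and $\cos p\varphi_j\ge1/2$.*

*Proof.* Let $\nu_0$ be a common multiple of the $J$ frequencies commensurable with $\omega_{j_0}$. By Dirichlet's approximation theorem, multiplication by some positive integer $s\le6^J$ brings all $J$ angles $\nu_0\varphi_j/\omega_j$ within $\pi/3$ of $2\pi\mathbb Z$. Take $\nu=s\nu_0$. □

The next lemma is the Kuznetsov–Malgrange theorem for the zero formal solution.

**Lemma 3.** *[11], [12] Let $s$ be a positive integer, and let $G(\rho,w)\in\mathbb R^d$ be $C^\infty$ near $(0,0)\in\mathbb R\times\mathbb R^d$, with $G(\cdot,0)$ flat at $0$. Then $\rho^s\,dw/d\rho=G(\rho,w)$ has a solution for small $\rho>0$ that is $O(\rho^p)$ for every $p$.*

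## III. Problem Formulation

A network has $n$ buses, $m$ lines and incidence matrix $B$. Parallel lines are allowed, and two of them form a cycle. Problem (10) of [1] is
$$\begin{aligned}&\text{minimize }\sum_i(a_iP_{Gi}^2+b_iP_{Gi}+c_i)\\&\text{subject to } r:=P_D+BP_L-P_G=0,\\&\qquad P_{Gi}^{\min}\le P_{Gi}\le P_{Gi}^{\max},\quad |P_{Ll}|\le P_{Ll}^{\max},\end{aligned}\tag{2}$$
with $a_i>0$, $P_{Gi}^{\min}<P_{Gi}^{\max}$ and $P_{Ll}^{\max}>0$. Algorithm (11) of [1], with positive gains, is
$$\begin{aligned}
\dot P_{Gi}&=-\kappa_{Gi}(2a_iP_{Gi}+b_i-\lambda_i-r_i+\alpha_i-\beta_i),\\
\dot P_{Ll}&=-\kappa_{Ll}\big([B^T(\lambda+r)]_l+u_l-v_l\big),\qquad \dot\lambda_i=\kappa_{\lambda i}r_i,\\
\dot\alpha_i&=\kappa_{\alpha i}\alpha_i(P_{Gi}-P_{Gi}^{\max}),\qquad \dot\beta_i=\kappa_{\beta i}\beta_i(P_{Gi}^{\min}-P_{Gi}),\\
\dot u_l&=\kappa_{ul}u_l(P_{Ll}-P_{Ll}^{\max}),\qquad \dot v_l=\kappa_{vl}v_l(-P_{Ll}-P_{Ll}^{\max}).
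\end{aligned}\tag{3}$$

**Assumption 1.** *Problem (2) is feasible.*

It is convenient to work with the more general program
$$\text{minimize }\tfrac12x^TQx+b^Tx\quad\text{subject to } r:=Ax-d=0,\quad g_j(x):=\sigma_jx_{i(j)}-\ell_j\le0.\tag{4}$$
Here $Q\succeq0$ and $\sigma_j=\pm1$. Each coordinate has at most one lower and one upper bound, and the lower is strictly smaller. With positive diagonal $K,\Gamma$ and $\kappa_j>0$, the dynamics are
$$\dot x=-K\Big(Qx+b+A^T(\lambda+r)+\sum_j\sigma_j\mu_je_{i(j)}\Big),\qquad\dot\lambda=\Gamma r,\qquad\dot\mu_j=\kappa_j\mu_jg_j(x).\tag{5}$$
Algorithm (3) is the case $x=(P_G,P_L)$, $A=[-I\;\;B]$, $Q=\operatorname{diag}(2a_1,\dots,2a_n,0,\dots,0)$.

A state $o=(x,\lambda,\mu)$ is *admissible* if every $\mu_j>0$, a property that (5) preserves. A Karush–Kuhn–Tucker (KKT) point is *strictly complementary* if every active bound has a positive multiplier.

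**Remark 1.** *The argument indicated in [1] uses the property that every minimizer of the augmented Lagrangian, at the optimal multipliers, gives a saddle point. This fails on any network with a cycle, because adding an arbitrarily large loop flow leaves that function unchanged. The conclusion of [1] about $P_G$ is correct, but $P_L$ requires another argument.*

## IV. Main Results

### A. Convergence of the Line Flows

Let $S$ be the set of bounds that are active at every solution of (4). Call $h\ne0$ an *inward direction* if $Ah=0$, $Qh=0$, $h$ is supported on $\{i(j):j\in S\}$, and $\sigma_jh_{i(j)}\le0$ for $j\in S$.

**Theorem 1.** *Suppose that (4) has a solution.*

*(a) If there is no inward direction, then for all gains every admissible trajectory of (5) converges to a KKT point.*

*(b) If there are an inward direction and a strictly complementary KKT point, then for some gains some admissible trajectory does not converge.*

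*(c) Under Assumption 1, problem (2) has no inward direction. Hence, along every admissible trajectory of (3), the line flows converge to an optimal flow within the limits.*

*Proof.* Given in Appendix B. □

**Remark 2.** *For a linear program with constraints $Ax=d$, $x\ge0$, an inward direction is a recession direction. Thus (5) solves every such program whose feasible set is nonempty and bounded.*

### B. Rate of Convergence

Consider an admissible trajectory of (3) with limit $o^*$.

**Assumption 2.** *The limit $o^*$ is strictly complementary.*

A line is *congested* if one of its bounds is active at $o^*$. Write $\sigma_l,\kappa_l,\mu_l^*$ for the sign, gain and multiplier of that bound. Stationarity gives $\mu_l^*=-\sigma_l[B^T\lambda^*]_l>0$. Orient congested lines along their flows. They then point toward strictly higher prices and form no directed cycle. The *natural frequency* of a congested line is
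$$\omega_l=\sqrt{\kappa_{Ll}\,\kappa_l\,\mu_l^*}.\tag{6}$$

A *directed cut* of a set $H$ of congested lines is the set, required to be nonempty, of all lines of $H$ leaving a bus set that no line of $H$ enters. Every nonempty $H$ has one. Define the *resonance width*
$$k=\max_H\ \min\{|H'|:H'\text{ is a directed cut of }H\},$$
where $H$ ranges over the nonempty sets of congested lines with a common frequency. Put $k=1$ if no line is congested.

The width is at most the largest number of congested lines leaving a bus, when there are any. It equals $1$ exactly when no cycle of congested lines has a common frequency. Indeed, a leaf of a forest gives a directed cut of size one, while cuts of a cycle have even size.

**Assumption 3.** *For congested lines $l,l'$ and integers $1\le p,p'\le k$, the equality $p\omega_l=p'\omega_{l'}$ implies $\omega_l=\omega_{l'}$.*

This is automatic if $k=1$. It also holds if the line gains are uniform, with $\kappa_{ul}=\kappa_{vl}$, and there are two price zones.

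**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(a) $\|o(t)-o^*\|=O(t^{-c})$ for some $c>0$.*

*(b) If $k=1$, the convergence is exponential.*

*(c) If $k\ge2$ and Assumption 3 holds, then $\|o(t)-o^*\|=O(t^{-1/(2k-2)})$.*

*Proof.* Given in Appendix C. □

### C. Sharpness of the Rate

**Theorem 3.** *(a) Suppose that the optimal multipliers of (2) are unique and that some strictly complementary KKT point has $k\ge2$. The admissible initial states with a strictly complementary limit form a set with nonempty interior. For almost all of them, $\liminf_{t\to\infty}\sqrt t\,\|o(t)-o^*\|>0$.*

*(b) Let $k\ge2$, take any $k$-regular bipartite network, and set all gains to $1$. There are data satisfying Assumptions 1–3, with resonance width $k$, and an admissible trajectory on which every line satisfies*
$$P_{Ll}(t)-P_{Ll}^{\max}=C\,t^{-1/(2k-2)}\big(\cos\theta_l(t)+o(1)\big),\qquad C>0,\quad\dot\theta_l\to1.$$

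*Proof.* Given in Appendix D. □

**Remark 3.** *In (b), the $k$ lines at each bus oscillate as a balanced $k$-phase system. Their first $k-1$ harmonics cancel, and the $k$th is the first that the bus can damp.*

## V. Case Studies

Both studies are analytical.

### A. IEEE 9-Bus System

In the line flow test of [1], the only line with a price difference is the 250 MW line from bus 2 to bus 7. Hence $k=1$, and convergence to any strictly complementary limit is exponential.

Now replace that line by two 125 MW circuits, keeping the uniform gains of [1]. The optimal generations and prices are unchanged, but $k=2$. By Theorems 2 and 3, the error has exact order $t^{-1/2}$ for almost every initial state with a strictly complementary limit. Changing $\kappa_{Ll}$ on one circuit restores exponential convergence.

### B. A Double Circuit With and Without Projection

Take two buses joined by two lines, with the data of Appendix D. Suppose the multiplicative updates are replaced by the usual projected ones. Near the optimum, with the inactive multipliers at zero, $\Delta=P_{L1}-P_{L2}$ obeys $\ddot\Delta=-\Delta$. The loop flow never decays.

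Under (3), it does. In the notation of Appendix D, $s=q_1+q_2$ satisfies $\ddot s+4\dot s+s=-\rho^2\cos^2\theta$ at order $\rho^2$. The second harmonic of $F=\dot s$ therefore has amplitude $\rho^2/\sqrt{73}$, and (17) gives $\dot\rho\sim-\rho^3/146$. The overload peaks on the trajectory of Theorem 3(b) are asymptotic to $\sqrt{73/t}$.

## VI. Conclusion

The line flows of the algorithm in [1] converge for every feasible problem, even when the linearization is undamped. Under strict complementarity and nonresonance, the worst-case rate for width $k\ge2$ is exactly $t^{-1/(2k-2)}$. The best rate without these assumptions is not determined here. Nor is it claimed that the slowest trajectories are typical when $k\ge3$.

## Appendix A: Proof of Lemma 1

Let $\tilde q(\phi)=\sum_{p\ne0}\hat q_pe^{\mathrm ip\phi}$ and $\chi=e^{\hat q_0}/\Omega^2$. Writing $[\cdot]_p$ for the $p$th Fourier coefficient, (1) gives
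$$p^2\hat q_p=\chi\,[e^{\tilde q}]_p,\qquad p\ne0.\tag{7}$$
Let $\|\cdot\|_W$ be the sum of the moduli of the coefficients. This is a Banach algebra norm dominated by the $C^1$ norm. Hence $\Lambda(\rho)=\chi e^{\|\tilde q\|_W}$ is continuous and tends to $1$ as $\rho\to0$. Also $\hat q_1>0$, because $q_\rho$ decreases on its first half period.

Split $\tilde q=q_+-q_-$ by the signs of the coefficients. The function $e^{q_+}$ has nonnegative coefficients, and $\|e^{\tilde q}-e^{q_+}\|_W\le e^{\|\tilde q\|_W}\|q_-\|_W$. Summing (7) over the $p\neq0$ with $\hat q_p<0$ yields
$$\sum p^2|\hat q_p|\le\Lambda(\rho)\sum|\hat q_p|.$$
So if any coefficient of $\tilde q$ is negative, one with $p^2\le\Lambda(\rho)$ is negative. If none is negative, then (7) gives $p^2\hat q_p\ge\chi\hat q_1^{\,p}/p!>0$ for all $p\ge1$.

The set of $\rho>0$ with no negative coefficient is therefore open as well as closed. It contains all small $\rho$, since then $\Lambda<4$. It is thus $(0,\infty)$.

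For small $\rho$, the force is $-q+O(q^2)$, so $\Omega=1+O(\rho)$ and $q_\rho=\rho\cos\Omega t+O(\rho^2)$. Continue the solution along vertical lines in complex time. While $Y=\|(q,\dot q)\|\le1$, it grows at speed at most $Y+Y^2$. Hence $q_\rho$ is holomorphic and bounded by $1$ for $|\operatorname{Im}t|\le\log(1/(C\rho))$. Shifting the contour gives $\hat q_p\le(C\rho)^{p\Omega}\le(C'\rho)^p$.

Finally, expand the exponential in (7) for $p\ge2$. Products containing a negative index total $O(\rho^{p+2})$. Up to this error, $(p^2-\chi)\hat q_p/\chi$ is a nonzero polynomial in $\hat q_1,\dots,\hat q_{p-1}$ with positive coefficients, in which the indices of each monomial sum to $p$. Since $\chi=1+O(\rho)$, induction from $\gamma_1=1/2$ completes the proof. □

## Appendix B: Proof of Theorem 1

For any equilibrium $o^*$ of (5) with $\mu^*\ge0$, define
$$V(o;o^*)=\tfrac12\|x-x^*\|^2_{K^{-1}}+\tfrac12\|\lambda-\lambda^*\|_{\Gamma^{-1}}^2+\sum_j\frac1{\kappa_j}\Big(\mu_j-\mu_j^*-\mu_j^*\log\frac{\mu_j}{\mu_j^*}\Big),$$
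omitting the logarithm when $\mu_j^*=0$. Differentiation, with $\mu_j^*g_j(x^*)=0$, gives
$$\dot V=-(x-x^*)^TQ(x-x^*)-\|r\|^2+\sum_j\mu_jg_j(x^*).\tag{8}$$
If $o^*$ is a KKT point, then $\dot V\le0$, so admissible trajectories are bounded. Let $M$ be the matrix obtained by stacking $A$ and $Q$.

### 1) Part (a)

*Limiting motions.* By averaging solutions of (4), choose a KKT point with $g_j(x^*)<0$ for all $j\notin S$. Take a complete orbit in the $\omega$-limit set of an admissible trajectory. It is bounded, and $V$ is constant on it. By (8), $M(x-x^*)=0$, $\lambda$ is constant, and $\mu_j=0$ for $j\notin S$.

Put $s=Qx^*+b+A^T\lambda$. The coordinates now decouple:
$$\dot x_i=-K_i(s_i+\sigma_j\mu_j),\qquad\dot\mu_j=\kappa_j\mu_j\sigma_j(x_i-x_i^*)\tag{9}$$
if $i=i(j)$ with $j\in S$, and $\dot x_i=-K_is_i$ otherwise. A coordinate without a positive multiplier has constant derivative, so by boundedness it is constant.

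For the other coordinates, let $\bar\mu_j=-\sigma_js_i$. If $\bar\mu_j\le0$, then $\sigma_jx_i$ is strictly decreasing. If $\bar\mu_j>0$, then $\log(\mu_j/\bar\mu_j)$ solves (1) in the time $\sqrt{K_i\kappa_j\bar\mu_j}\,t$. In that case, for some amplitude $\rho_j\ge0$ and phase $\varphi_j$,
$$x_i-x_i^*=\mathrm i\sum_{p\ne0}h_{jp}\,e^{\mathrm ip\Omega_jt},\qquad h_{jp}=\sigma_j\frac{p\Omega_j}{\kappa_j}\hat q_p(\rho_j)e^{\mathrm ip\varphi_j},\tag{10}$$
where $\Omega_j=\sqrt{K_i\kappa_j\bar\mu_j}\;\Omega(\rho_j)$.

*These motions are constant.* The mean of $x$ over $[0,\infty)$ minus its mean over $(-\infty,0]$ lies in $\ker M$. If a strictly monotone coordinate existed, this difference would be an inward direction. So none exists.

Suppose that some $\rho_j>0$. Apply Lemma 2 to the frequencies $\Omega_j$ and phases $\varphi_j$ of the nonconstant coordinates. The mean of $-\mathrm i(x-x^*)e^{-\mathrm i\nu t}$ is a vector $h$ with $Mh=0$. Its entries are $h_{jp}$ where $p\Omega_j=\nu$, and zero elsewhere. By Lemmas 1 and 2, each of the former has $\sigma_j\operatorname{Re}h_{jp}>0$. Then $-\operatorname{Re}h$ is an inward direction, a contradiction.

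The $\omega$-limit set thus consists of equilibria. In particular, $\mu_jg_j(x)\to0$ along the trajectory.

*Infeasible equilibria are excluded.* Let $\bar o$ be a limit point, $\bar V=V(\cdot;\bar o)$, and $\mathcal N=\{j:g_j(\bar x)>0\}$. Choose $\epsilon_0>0$ so that $g_j(x)\ge g_j(\bar x)/2$ on $\{\bar V\le3\epsilon_0\}$ for all $j\in\mathcal N$. On this set, (8) gives
$$\frac{d}{dt}\Big(\bar V-2\sum_{j\in\mathcal N}\mu_j/\kappa_j\Big)\le0.$$
At all late times spent in this set, the subtracted term is below $\epsilon_0$, because $\mu_jg_j(x)\to0$. The trajectory has $\bar V<\epsilon_0$ at arbitrarily late times, and after such a time $\bar V$ cannot reach $2\epsilon_0$.

Each $\mu_j$ with $j\in\mathcal N$ would then grow exponentially. Hence $\mathcal N=\emptyset$ and $\bar o$ is a KKT point. Now $\bar V$ is nonincreasing with lower limit zero, so $o(t)\to\bar o$.

### 2) Local Coordinates

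Let $o^*$ be a strictly complementary KKT point. Its active set is $S$. Let $y$ be $o-o^*$ with each inactive $\mu_j$ replaced by $\eta_j=\sqrt{\mu_j}$. Then (5) becomes a polynomial system $\dot y=Jy+O(\|y\|^2)$. The $\eta$-block of $J$ is decoupled, with negative diagonal entries $\kappa_jg_j(x^*)/2$.

In these coordinates, $V$ is smooth with a positive definite quadratic part $V_2$. By (8), $\dot V=-D(y)$ for a positive semidefinite quadratic form $D$. Comparing quadratic terms gives $\dot V_2=-D$ along $\dot y=Jy$, so $e^{Jt}$ is bounded for $t\ge0$. The space therefore splits into stable and center subspaces $E_s\oplus E_c$, with projections $\Pi_s,\Pi_c$. Linear solutions in $E_c$ are almost periodic, so $D=0$ on $E_c$. Also $\eta=0$ on $E_c$.

**Lemma 4.** *Any solution with $\eta=0$ that stays close enough to $o^*$ for $t\ge0$ is approached exponentially fast by an admissible solution.*

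*Proof.* The difference $w$ from the given solution obeys $\dot w=Jw+G(t,w)$, where $G(t,0)=0$ and $G$ has a small Lipschitz constant. Fix a small $w_0\in E_s$ with positive $\eta$-entries. The map
$$w\mapsto e^{Jt}w_0+\int_0^te^{J(t-\tau)}\Pi_sG\,d\tau-\int_t^\infty e^{J(t-\tau)}\Pi_cG\,d\tau$$
contracts a small ball in the norm $\sup_te^{\gamma t}\|w(t)\|$, where $\gamma>0$ is fixed below the decay rate on $E_s$. Its fixed point has $w(0)-w_0\in E_c$, so its $\eta$-entries are positive. □

### 3) Parts (b) and (c)

For (b), let $h$ be an inward direction and $o^*$ be strictly complementary. Whenever $j\in S$, $i=i(j)$ and $h_i\ne0$, set
$$\kappa_j=1/|h_i|,\qquad K_i=|h_i|/\mu_j^*,\qquad\mu_j=\mu_j^*e^{q_\rho(t)}.$$
Take $x=x^*-h\dot q_\rho(t)$ and keep the other variables at their values in $o^*$. Substitution shows that this is a periodic solution of (5). For small $\rho>0$, Lemma 4 gives an admissible trajectory asymptotic to it.

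For (c), $Qh=0$ forces an inward direction to change only line flows. Then $x^*+\epsilon h$ is optimal for small $\epsilon>0$ and leaves a bound in $S$. This contradicts the definition of $S$. □

## Appendix C: Proof of Theorem 2

Use the local coordinates of Appendix B. In case (a), take $N$ from Lemma 2 for the frequencies (6), or $N=1$ if there are none. In cases (b) and (c), take $N=k$.

**Lemma 5.** *There is $c>0$ such that every admissible trajectory converging to $o^*$, with $R=\|y(0)\|$ small enough, satisfies*
$$\epsilon:=\Big(\int_0^1D\,dt\Big)^{1/2}\ge cR^N.$$

The lemma gives $V(t+1)\le V(t)-cV(t)^N$ for large $t$. Hence $V$ decays exponentially if $N=1$, and as $O(t^{-1/(N-1)})$ otherwise. Since $\|o-o^*\|\le C\sqrt V$, the theorem follows.

*Proof of Lemma 5.*

*Step 1: Comparison with free oscillators.* Since $V$ is nonincreasing, $y=O(R)$ and $\epsilon=O(R)$. By (8), $M(x-x^*)=O(\epsilon)$ in $L^2(0,1)$, so $\lambda=\lambda(0)+O(\epsilon)$. The inactive multipliers have integral $O(\epsilon^2)$ and bounded logarithmic derivative, so they are $O(\epsilon^2)$ throughout $[0,1]$.

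Thus $x$ and the active multipliers satisfy the decoupled system (9), with $s=Qx^*+b+A^T\lambda(0)$, up to a forcing of $L^1$ norm $O(\epsilon)$. Let $\hat x$ come from the exact decoupled solution with the same initial values. By Gronwall's inequality,
$$\|M(\hat x-x^*)\|_{L^2(0,1)}=O(\epsilon).\tag{11}$$

Let $\mathcal F$ be the set of coordinates with no active bound. There, $\hat x_i=x_i(0)-K_is_it$. For each active bound, $\bar\mu_j=\mu_j^*+O(R)>0$. So (10) holds for $\hat x$, with $\rho_j=O(R)$ and $\Omega_j=\omega_j+O(R)$, where $\omega_j=\sqrt{K_{i(j)}\kappa_j\mu_j^*}$.

*Step 2: Separation of harmonics.* Discard the terms $|p|>N$ in (10), and replace each $e^{\mathrm ip(\Omega_j-\omega_j)t}$ by its Taylor polynomial of degree $N$. By Lemma 1, the error is $O(R^{N+1})$. What remains is a combination of finitely many fixed, linearly independent functions $t^{a}e^{\mathrm i\nu t}$.

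Put $\delta=\epsilon+R^{N+1}$. By (11) and equivalence of norms, $M$ maps each coefficient to a vector of size $O(\delta)$. The coefficients of $1$, $t$ and $e^{\mathrm i\nu t}$, $\nu>0$, give
$$M_{\mathcal F}(x(0)-x^*)_{\mathcal F}=O(\delta),\qquad A_{\mathcal F}K_{\mathcal F}s_{\mathcal F}=O(\delta),\qquad Mh(\nu)=O(\delta).\tag{12}$$
Here $h(\nu)$ has the entry $h_{jp}$ at $i(j)$ if $p\omega_j=\nu$ with $1\le p\le N$, and zeros elsewhere.

*Step 3: The amplitudes control $R$.* Stationarity gives $s_{\mathcal F}=A_{\mathcal F}^T(\lambda(0)-\lambda^*)$. The matrix $A_{\mathcal F}K_{\mathcal F}$ is injective on the range of $A_{\mathcal F}^T$, so $s_{\mathcal F}=O(\delta)$. Hence there is $\tilde\lambda=\lambda(0)+O(\delta)$ with $A_{\mathcal F}^T(\tilde\lambda-\lambda^*)=0$. By (12), there is also $\tilde x$ with $\tilde x_{\mathcal F}=x_{\mathcal F}(0)+O(\delta)$ such that $\tilde x-x^*$ lies in $\ker M$ and is supported on $\mathcal F$.

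Define $\tilde\mu_j$ by stationarity for the active bounds, and as zero for the others. For small $R$, strict complementarity makes $\tilde o$ a KKT point. With $\rho=\max_j\rho_j$, we have $V(o(0);\tilde o)=O((\delta+\rho)^2)$. This function does not increase and $o(t)\to o^*$, so $\|o^*-\tilde o\|=O(\delta+\rho)$. Therefore
$$R=O(\delta+\rho).\tag{13}$$

*Step 4: The harmonics control the amplitudes.* Since $Q$ is positive definite on the generator coordinates, the generator entries of $h(\nu)$ are $O(\delta)$. Taking $p=1$ shows that the generator amplitudes are $O(\delta)$. The line part $h_L(\nu)$ then satisfies
$$Bh_L(\nu)=O(\delta).\tag{14}$$
Let $\rho_L$ be the largest line amplitude. We claim that $\rho_L^N=O(\delta)$.

In case (a), choose $\nu$ by Lemma 2, with $j_0$ a line of amplitude $\rho_L$. In the sum
$$-\operatorname{Re}\lambda^{*T}Bh_L(\nu)=\sum_l\mu_l^*\sigma_l\operatorname{Re}h_l(\nu),$$
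all terms are nonnegative, and by Lemma 1 one is at least $c\rho_L^N$. The claim follows from (14).

In cases (b) and (c), fix a line frequency $\omega$, and put $z_l=\rho_le^{\mathrm i\varphi_l}$ for the lines of that frequency. For $p\le k$, Assumption 3 shows that only these lines enter $h_L(p\omega)$. By Lemma 1,
$$Bh_L(p\omega)=p\omega\gamma_pT_p(z)+O(R\|z\|^p),\qquad T_p(z)=\sum_l\frac{\sigma_l}{\kappa_l}z_l^p\,Be_l.$$

The maps $T_1,\dots,T_k$ have no common zero $z\ne0$. Otherwise the support of $z$ would have a directed cut $H'$ with $|H'|\le k$. Summing the rows over the bus set of that cut would give
$$\sum_{l\in H'}z_l^p/\kappa_l=0,\qquad p=1,\dots,k.$$
After equal values of $z_l$ are merged, the weights are still positive. This contradicts the invertibility of the Vandermonde matrix.

By compactness of the unit sphere and homogeneity, $\|T_p(z)\|\ge c\|z\|^p$ for some $p\le k$. For small $R$, (14) then gives $\|z\|^k=O(\delta)$, which proves the claim.

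With (13), this yields $R^N\le C(\epsilon+R^{N+1})$. The last term is absorbed for small $R$. □

## Appendix D: Proof of Theorem 3

### 1) Part (a)

By (8), a strictly complementary KKT point is stable. Nearby KKT points are also strictly complementary, which proves the assertion about the interior.

Consider a trajectory with a strictly complementary limit. Let $U$ be a quadratic Lyapunov function for $J|_{E_s}$, evaluated at $\Pi_sy$. Since $D$ is semidefinite and vanishes on $E_c$, there are $\gamma,C>0$ such that, for large $t$,
$$\dot U\le-2\gamma U+CV^2,\qquad\dot V\ge-CU.$$
Put $C_1=C/\gamma$. If $U>C_1V^2$ for all large $t$, then $U$ and $V$ decay exponentially. Otherwise $U\le C_1V^2$ at some late time. This inequality persists, because at equality
$$\frac d{dt}(U-C_1V^2)\le(-\gamma+2CC_1V)U<0.$$
Then $\dot V\ge-CC_1V^2$, so $V\ge c/t$. As $\eta$ decays exponentially, $\|o-o^*\|\ge ct^{-1/2}$.

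It remains to show that exponential convergence occurs only on a null set. By uniqueness of the multipliers, the strictly complementary KKT points form a relatively open subset $Z$ of an affine space of equilibria. Along $Z$, only the $\eta$-block of $J$ changes, and the directions of $Z$ lie in $\ker J$.

Since $k\ge2$, there is a nonzero $h\in\ker B$ supported on congested lines of one frequency $\omega$. The perturbation $h\cos\omega t$ of $P_L$, with the perturbations $\sigma_l\kappa_l\mu_l^*h_l\sin(\omega t)/\omega$ of their multipliers, solves $\dot y=Jy$. Hence $\dim E_c\ge\dim Z+2$.

By the stable manifold theorem with parameters [13], the local strong stable manifolds of the points of $Z$ form a $C^1$ family of manifolds of dimension $\dim E_s$. Every exponentially convergent trajectory enters one of them. Their union is null, and so are its preimages under the time-$1,2,\dots$ maps.

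### 2) Part (b)

*Step 1: The network.* Direct all lines from one side, the exporters, to the other, the importers. Take $a_i=1/2$, generation limits $[0,2k]$, and line limits $1$. Exporters have $b_i=0$ and $P_{Di}=0$. Importers have $b_i=1$ and $P_{Di}=2k$.

The unique KKT point has $P_{Gi}=k$, $P_{Ll}=u_l=1$ and $\alpha=\beta=v=0$. The price is $k$ at exporters and $k+1$ at importers. This point is strictly complementary, and every $\omega_l=1$. Each directed cut of the whole network has size divisible by $k$, so the resonance width is $k$.

By König's theorem, the lines split into $k$ perfect matchings. On the $j$th, set $u_l=e^{q_j}$ and $P_{Ll}=1+\dot q_j$. Set $P_{Gi}=\lambda_i=k+\xi$ at exporters and $P_{Gi}=\lambda_i-1=k-\xi$ at importers, and keep $\alpha=\beta=v=0$. With $F=\sum_j\dot q_j$, the value of $\lambda_i+r_i$ is $k+F$ at exporters and $k+1-F$ at importers. Thus (3) reduces exactly to
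$$\ddot q_j=1-e^{q_j}-2F,\qquad j=1,\dots,k,\tag{15}$$
together with $\dot\xi=F-\xi$. The energy $E=\sum_j(\dot q_j^2/2+e^{q_j}-1-q_j)$ obeys $\dot E=-2F^2$.

*Step 2: An almost invariant surface.* Let $\bar q$ be the mean of the $q_j$. Use the coordinates $\zeta=(\bar q,\dot{\bar q})$ and $z_j=(q_j-\bar q)-\mathrm i(\dot q_j-\dot{\bar q})$, where $\sum_jz_j=0$. The linear part of (15) is $\dot z=\mathrm iz$, $\dot\zeta=L\zeta$. The matrix $L$ has characteristic polynomial $s^2+2ks+1$, with distinct negative roots.

Let $\mathcal R_\theta(z,\zeta)=(e^{\mathrm i\theta}z,\zeta)$, with generator $\mathcal I$, and let $\mathcal T$ be the cyclic shift of the indices. The equivariant normal form theorem [14, Ch. XVI] gives a formal change of variables, tangent to the identity and commuting with $\mathcal T$, after which the field commutes with its semisimple linear part. Taking imaginary parts in the resonance relations shows that it also commutes with $\mathcal R_\theta$.

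Realize this change smoothly by Borel's lemma and averaging over the shifts. The field of (15) becomes $X=X_0+X_1$, where the average $X_0$ over the rotations commutes with $\mathcal R_\theta$ and $\mathcal T$, and $X_1$ is flat at $0$.

Put $\mathbf e=(e^{2\pi\mathrm ij/k})_j$. The space $\mathbb C\mathbf e\times\mathbb R^2$ is the fixed space of $\mathcal R_{-2\pi/k}\mathcal T$, so $X_0$ preserves it. Hence
$$X_0(\rho\mathbf e,\zeta)=\big(\rho\,G(\rho,\zeta)\mathbf e,\ L\zeta+G_1(\rho,\zeta)\big),$$
with $G,G_1$ smooth, $G(0,0)=\mathrm i$, and $G_1$ of second order.

Since $L$ is invertible, the equation $\rho\operatorname{Re}G\cdot\zeta'=L\zeta+G_1$ can be solved recursively for a formal series $\zeta=O(\rho^2)$. Choose a smooth $\zeta(\rho)$ with this series. Along it, define $\psi(\rho)=\rho\operatorname{Re}G$ and $\nu(\rho)=\operatorname{Im}G$, and put $\Phi(\rho,\theta)=\mathcal R_\theta(\rho\mathbf e,\zeta(\rho))$. Then
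$$X\circ\Phi=\psi\,\partial_\rho\Phi+\nu\,\partial_\theta\Phi+(\text{flat at }\rho=0).\tag{16}$$

*Step 3: The radial speed.* Let $\langle Y\rangle$ denote the mean of $Y\circ\Phi$ over $\theta$. By (16), $\langle\dot Y\rangle=\psi\,\partial_\rho\langle Y\rangle$ up to a flat term.

For $Y=\sum_jq_j$ we have $\langle Y\rangle=O(\rho^2)$. For $Y=E$ we have $\langle Y\rangle=k\rho^2/2+O(\rho^3)$. So, up to flat terms,
$$\langle F\rangle=O(\rho|\psi|),\qquad(k\rho+O(\rho^2))\,\psi=-2\langle F^2\rangle.$$

The coefficient of $\rho^p$ in $F\circ\Phi$ is a trigonometric polynomial of degree at most $p$. It has period $2\pi/k$, because $F$ is $\mathcal T$-invariant. Hence
$$F\circ\Phi-\langle F\rangle=\rho^kF_k(\theta)+O(\rho^{k+1})$$
for some trigonometric polynomial $F_k$. Absorbing $\langle F\rangle^2$ on the left of the energy identity gives
$$\psi(\rho)=-\frac2k\langle F_k^2\rangle\,\rho^{2k-1}+O(\rho^{2k}).\tag{17}$$

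Suppose that $F_k\equiv0$. Then $F\circ\Phi=O(\rho^{k+1})$. By (16) and Gronwall's inequality, the solution starting at $\Phi(\rho,0)$ has $F=O(\rho^{k+1})$ on $[0,1]$. Take $\xi(0)=0$. Since $D=n(\xi^2+(F-\xi)^2)$, this gives $\epsilon=O(\rho^{k+1})$.

However, the KKT point is unique. Lemma 5 therefore applies to all nearby admissible states, and by continuity to those with $\eta=0$. It gives $\epsilon\ge c\rho^k$, a contradiction. So the leading coefficient in (17) is negative.

*Step 4: A true trajectory.* Write $\Phi_0=\Phi(\cdot,0)$. Seek a solution $\mathcal R_\theta W$ with $W=\Phi_0(\rho)+\rho w(\rho)$, $\dot\rho=\psi$ and $\dot\theta=\nu$. Regard $\theta$ as a function of $\rho>0$, namely a primitive of $\nu/\psi$. The equation for $w$ is
$$\rho\psi\frac{dw}{d\rho}=X_0(W)-\nu\,\mathcal IW-\psi\,\Phi_0'-\psi w+\mathcal R_{-\theta}X_1(\mathcal R_\theta W).$$

Each derivative of $\theta(\rho)$ grows at most as a power of $1/\rho$, and $X_1$ is flat. The last term therefore extends smoothly by zero to $\rho\le0$. At $w=0$, the whole right side is flat at $\rho=0$. By (17), $\rho\psi$ is $\rho^{2k}$ times a nonvanishing smooth function. Lemma 3 thus supplies a solution $w$ that is $O(\rho^p)$ for every $p$.

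On the resulting solution of (15),
$$\rho(t)\sim Ct^{-1/(2k-2)},\qquad\dot\theta\to1,\qquad\dot q_j=-\rho\sin(\theta+2\pi j/k)+O(\rho^2).$$
Start it at a late time with $\xi=0$, so that it stays close to the KKT point. Lemma 4 gives an admissible trajectory exponentially close to it, which has the stated form. □
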